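\documentclass[10pt,reqno]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate,booktabs,tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\WLr}{\mathcal{WL}_r}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Agg}{\mathrm{Agg}}
\newcommand{\conv}{\overline{\mathrm{conv}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp generalization rates for graph neural networks\\ of arbitrary width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case generalization error of message passing neural networks (MPNNs) whose layers are only assumed to be bounded and Lipschitz. The data distribution, the sizes of the graphs and the hidden dimensions are unrestricted. Existing bounds of this generality cover a metric space of graphs, and their best explicit rate in the number of samples $N$ is $(\log\log N)^{-1/2}$. We cover the space of networks instead, through a regularity lemma for MPNNs. For $T$ layers, $d$ input channels, and Lipschitz constants measured in the Euclidean norm, the error is of order exactly
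\[
\big(\log N\cdot\log^{(3)}N\cdots\log^{(T+1)}N\big)^{-1/2}\,\big(\log^{(T+1)}N\big)^{-1/d},
\]
where $\log^{(j)}$ is the iterated logarithm. This removes one exponential from the sample complexity. For Lipschitz constants measured in the maximum norm, the exact order is $(\log^{(T+1)}N)^{-1/d}$. Both lower bounds hold for every learning algorithm. We also prove the Euclidean rate $(\log N)^{-1/2}$ for mean aggregation and for sparse graphs.
\end{abstract}

\section{Introduction}

A message passing neural network (MPNN) accepts graphs of all sizes, and it is often trained with many more parameters than there are training graphs. It is therefore natural to ask how well it generalizes when nothing is known about the data, and nothing is known about the network beyond its depth and the regularity of its layers.

Levie \cite{Levie} gave the first answer. He embedded graphs with node features in a compact metric space of \emph{graphon-signals}, showed that MPNNs are Lipschitz on this space, and deduced a generalization bound from its covering number. The estimate of that number is doubly exponential in $\epsilon^{-2}$, so the bound decays like $(\log\log N)^{-1/2}$ with $N$ samples. The slow decay is named in \cite{Levie} as the main limitation of the theory.

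In this paper we find the optimal rate. The analysis rests on two statements of the following kind.
\begin{tcolorbox}
(1) However wide an MPNN is, all the features that it computes, on all graphs, lie near a finite set. In Euclidean norm, $\exp(O(\epsilon^{-2}))$ points give accuracy $\epsilon$.\newline
(2) If its features lie near a set of $M$ points, then an MPNN is approximately determined, on all graphs at once, by $O(M^4)$ numbers.
\end{tcolorbox}
Point (2) is our regularity lemma for MPNNs (Theorem \ref{thm:reg}), and the exact form of (1) is Theorem \ref{thm:res}. Together they give our main result, Theorem \ref{thm:main}, which bounds the generalization error by $o(1/\sqrt{\log N})$ in the Euclidean case. Theorem \ref{thm:lower} matches the bound up to a constant factor, for every depth and every input dimension.

Once the hidden dimensions are unrestricted, the norm in which Lipschitz constants are measured matters. The maximum norm is used in \cite{Levie}, and the Euclidean norm in \cite{RJL,AGL}. We find the exact rate for both. For the maximum norm, every layer costs one more logarithm. In particular, the constant in the bound of \cite{Levie} must depend on the hidden dimensions (Remark \ref{rem:width}). When these dimensions are bounded, we replace that bound by a power of $N$ (Corollary \ref{cor:width}).

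\paragraph{The problem with covering the input space.}
The works that followed \cite{Levie} kept its strategy of covering the space of graphs. Rauchwerger and Levie \cite{RL} treat vector-valued signals and replace the covering number by its square root, which leaves the order $(\log\log N)^{-1/2}$ unchanged. Rauchwerger, Jegelka and Levie \cite{RJL}, building on \cite{Boker}, use a coarser transport distance between distributions of iterated degree measures (DIDMs). Amran, Gilat and Levie \cite{AGL} extend this to sparse graphs, and note that no explicit bound on the relevant covering numbers is known. We show that covering by DIDM balls cannot give a rate better than $(\log^{(T+1)}N)^{-1/d}$ (Lemma \ref{lem:didm}). The loss comes from treating all Lipschitz functions on the input space as hypotheses. Two distant inputs may be separated by some network, while no single network separates many inputs from one another. Parametric rates are known under additional assumptions on the graphs or the architecture \cite{Garg,Liao,Maskey}; see Table \ref{tab}.

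\paragraph{Related techniques.}
Aggregation forms convex combinations, so (1) is related to the entropy of convex hulls in Hilbert space \cite{BallPajor,Carl,CKP}. For one layer, our Euclidean rate is the one suggested by applying these estimates twice. Averages of orthogonal vectors, which we use in the lower bound, are the usual extremal examples there. For more layers we also use the fact that all neighborhoods in a graphon are dominated by one measure. Gaussian averages were used to study compositions of Lipschitz maps in \cite{Maurer}. Magen and Shamir \cite{MagenShamir} found a dimension-free sample complexity exponential in $\epsilon^{-2}$ for Lipschitz functions of a norm-bounded linear map. The proof of (2) borrows the device of one test functional per pair of net points from Yatracos \cite{Yatracos}.

\section{Background}

We write $[n]=\{1,\dots,n\}$, $\mu$ for Lebesgue measure, and $\log^{(j)}$ for the $j$-fold natural logarithm. We fix $q\in\{2,\infty\}$ and denote by $|\cdot|$ the $\ell_q$ norm on every $\RR^n$. An \emph{$\epsilon$-net} of a set $A$ is a subset of $A$ that is within distance $\epsilon$ of every point of $A$.

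We also fix a depth $T\ge1$, input and output dimensions $d,d'\ge 1$, and bounds $r,L,B\ge1$. The letters $C,c$ denote positive constants that depend only on these six parameters and may change from line to line. ``Large'' means larger than such a constant, and $a\asymp b$ means $cb\le a\le Cb$. The letter $C_0$ denotes absolute constants.

\subsection{Graphon-signals}

Let $Q=[-r,r]^d$. A \emph{graphon-signal} \cite{Levie,RL} is a pair $X=(W,f)$ of Borel functions $W:[0,1]^2\to[0,1]$ and $f:[0,1]\to Q$, with $W$ symmetric. The set of these pairs is $\WLr$. A graph on $n$ nodes with features in $Q$, or \emph{graph-signal}, is identified with the graphon-signal in which each node becomes an interval of length $1/n$.

\subsection{Message passing neural networks}

An MPNN $\Theta$ consists of \emph{message functions} $\Phi^t:\RR^{2d_{t-1}}\to\RR^{p_t}$ and \emph{update functions} $\eta^t:\RR^{d_{t-1}+p_t}\to\RR^{d_t}$ for $t\in[T]$, and a \emph{readout} $\psi:\RR^{d_T}\to\RR^{d'}$. Here $d_0=d$, and $d_t,p_t$ for $t\in[T]$ are the \emph{hidden dimensions}. On the input $(W,f)$ the network sets $h_0=f$ and computes
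\[
\Agg_t(x)=\int_0^1W(x,y)\,\Phi^t\big(h_{t-1}(x),h_{t-1}(y)\big)\,dy,\qquad
u_t=(h_{t-1},\Agg_t),\qquad h_t=\eta^t\circ u_t .
\]
It then pools, $u_{T+1}=\int_0^1h_T(x)\,dx$, and returns $\Theta(W,f)=\psi(u_{T+1})$. On graph-signals this is normalized sum aggregation.

\begin{definition}
The class $\cH_q$ consists of all MPNNs, with any hidden dimensions, in which each of the maps $\Phi^t,\eta^t,\psi$ is $L$-Lipschitz and bounded by $B$ in the $\ell_q$ norm.
\end{definition}

After $L$ and $B$ are enlarged, this class contains the networks of \cite{Levie,RJL} with given Lipschitz and bias bounds. Indeed, suppose that the maps are Lipschitz and only their values at $0$ are bounded. Allow also messages $\Phi(a,b)=\sum_{k=1}^K\xi^k_{\rm r}(a)\odot\xi^k_{\rm t}(b)$, with $K$ fixed and factors of the same kind. The entrywise product satisfies $|v\odot v'|\le|v||v'|$. By induction on $t$, all features stay in a ball whose radius is independent of the hidden dimensions, and so are the Lipschitz constants of the maps on this ball. Now precompose every map with the $1$-Lipschitz retraction onto the ball, which is radial projection for $q=2$ and clipping for $q=\infty$.

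\subsection{Gaussian width}

For $q=2$, the \emph{Gaussian width} of a bounded nonempty set $A\subset\RR^n$ is $w(A)=\mathbb E\sup_{a\in A}\langle g,a\rangle$, where $g$ is a standard Gaussian vector. We use the following classical facts, none of which involves $n$.
\begin{enumerate}[(G1)]
\item $w$ is monotone and translation invariant, $w(\conv A)=w(A)$, and $w(A+A')=w(A\times A')=w(A)+w(A')$. A segment $[0,\beta]v$ has Gaussian width at most $\beta|v|/2$.
\item (Sudakov--Fernique.) If $\varphi$ is $L$-Lipschitz, then $w(\varphi(A))\le Lw(A)$.
\item (Sudakov minoration.) For every $m\ge2$, the set $A$ has a $C_0w(A)/\sqrt{\log m}$-net of at most $m$ points.
\item If $A_1,\dots,A_m$ lie in the ball of radius $\delta$ about $0$, then $w(\bigcup_iA_i)\le\max_iw(A_i)+\delta\sqrt{2\log m}$.
\end{enumerate}
For (G1)--(G3) see \cite[Chapter 7]{Vershynin}. Fact (G4) is Gaussian concentration combined with the maximal inequality for sub-Gaussian variables \cite[Theorem 5.5 and Section 2.5]{BLM}.

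\section{Feature set analysis}

This section makes statements (1) and (2) precise. The proofs are in Appendices \ref{ap:reg} and \ref{ap:res}.

\subsection{The feature sets of an MPNN}

Fix an MPNN and a nonempty set $\cX\subset\WLr$. Let $U_t(\cX)$ and $A_t(\cX)$ be the sets of all values $u_t(x)$ and $h_t(x)$, over all inputs in $\cX$ and all $x\in[0,1]$. Let $U_{T+1}(\cX)$ be the set of pooled vectors. We omit $\cX$ when $\cX=\WLr$, and we put $U_0=Q$. We call $U_0,\dots,U_{T+1}$ the \emph{feature sets} of the network.

\begin{definition}
A class $\cH\subset\cH_q$ has \emph{resolution} $(M,\epsilon)$ if every feature set of every network in $\cH$ has an $\epsilon$-net of at most $M$ points.
\end{definition}

The nets may depend on the network, and may lie in spaces of different dimensions.

\subsection{Regularity lemma for MPNNs}

The weak regularity lemma sorts graphs of all sizes into boundedly many groups of similar graphs. The next theorem does the same for networks of all widths.

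\begin{theorem}[Regularity lemma for MPNNs]\label{thm:reg}
Let $\cH\subset\cH_q$ have resolution $(M,\epsilon)$, where $M\in\NN$. Then $\cH$ has a partition into at most $(2+C/\epsilon)^{CM^4}$ parts such that any $\Theta,\Theta'$ in the same part satisfy
\[
\sup_{X\in\WLr}|\Theta(X)-\Theta'(X)|\le3(12L^2)^{T+1}\epsilon .
\]
\end{theorem}

\subsection{Covering numbers of the feature sets}

For large $N$, define the rates
\begin{equation}\label{eq:rates}
\varepsilon_\infty(N)=\big(\log^{(T+1)}N\big)^{-1/d},\qquad
\varepsilon_2(N)=\frac{\big(\log^{(T+1)}N\big)^{-1/d}}{\sqrt{\log N\,\prod_{j=3}^{T+1}\log^{(j)}N}} .
\end{equation}
The product starts at $j=3$, and equals $1$ when $T=1$.

\begin{theorem}\label{thm:res}
For every large $M$, the class $\cH_q$ has resolution $(M,C\varepsilon_q(M))$.
\end{theorem}

The factor $(\log M)^{-1/2}$ in the Euclidean case has a short explanation. A layer is composed of Lipschitz maps, products and convex combinations. These keep the Gaussian width bounded, and (G3) converts this into a net. The remaining factors require splitting the inputs into classes according to the histograms of their features.

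\section{Generalization analysis of MPNNs}

\subsection{A sharp generalization theorem}

Let $\mathcal Y$ be a set of labels. A \emph{loss} is a function $\cE:\RR^{d'}\times\mathcal Y\to\RR$ that is $L$-Lipschitz in its first variable and satisfies $|\cE(0,y)|\le B$. Given a class $\cH$ of MPNNs, a \emph{data distribution} is a probability measure $\nu$ on $\WLr\times\mathcal Y$, on any $\sigma$-algebra for which $\cE(\Theta(X),Y)$ is measurable for all $\Theta\in\cH$. For independent samples $(X_i,Y_i)_{i\in[N]}$ from $\nu$, the \emph{generalization error} is
\[
\Gap_N(\cH)=\sup_{\Theta\in\cH}\Big|\int\cE(\Theta(X),Y)\,d\nu-\frac1N\sum_{i=1}^N\cE(\Theta(X_i),Y_i)\Big| .
\]
It bounds the difference between the statistical and empirical risks of any network trained on the sample. By Theorems \ref{thm:reg} and \ref{thm:res}, $\cH$ is separable in the uniform norm, so the supremum is measurable. The classification setting of \cite{Levie} is a special case, with $\psi$ as the learnable map that follows pooling.

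\begin{theorem}[MPNN generalization theorem]\label{thm:main}
Let $q\in\{2,\infty\}$. There are constants $C$ and $N_0$, depending only on $T,d,d',r,L,B$, with the following property. For every loss, every data distribution, every $N\ge N_0$ and every $p\in(0,1)$, with probability at least $1-p$,
\[
\Gap_N(\cH_q)\le C\varepsilon_q(N)+C\sqrt{\frac{\log(2/p)}N}.
\]
\end{theorem}

The proof is given in Appendix \ref{ap:gen}. For $q=2$ and fixed $p$, error $\epsilon$ is thus reached with $\exp(o(\epsilon^{-2}))$ samples. The bounds of \cite{Levie,RL} need $\exp\exp(c\epsilon^{-2})$ samples.

\begin{table}[ht]
\centering\footnotesize
\caption{Generalization bounds for MPNNs. Only the dependence on $N$ is shown.}\label{tab}
\begin{tabular}{llll}
\toprule
Analysis & Graphs & Networks & Rate\\
\midrule
\cite{Garg,Liao} & bounded degree & parametric & $N^{-1/2}$, up to logarithms\\
\cite{Maskey} & sampled from a few graphons & Lipschitz & $N^{-1/2}$\\
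Cut distance \cite{Levie,RL} & arbitrary & Lipschitz & $(\log\log N)^{-1/2}$\\
DIDM distance \cite{RJL,AGL} & arbitrary & $\ell_2$-Lipschitz & implicit, at best $\varepsilon_\infty(N)$\\
\midrule
Theorems \ref{thm:main}, \ref{thm:lower} & arbitrary & $\ell_2$-Lipschitz, any width & $\varepsilon_2(N)=o(1/\sqrt{\log N})$, optimal\\
Theorems \ref{thm:main}, \ref{thm:lower} & arbitrary & $\ell_\infty$-Lipschitz, any width & $\varepsilon_\infty(N)$, optimal\\
Corollary \ref{cor:width} & arbitrary & either norm, width $\le D$ & $N^{-1/(16D)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Tightness of the generalization theorem}

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $q\in\{2,\infty\}$ and let $N$ be large. There are $\gamma\in[c\varepsilon_q(N),1]$ and finite simple graph-signals $G_1,\dots,G_{2N}$ with the following properties. In (b) and (c), the input is uniform on these graph-signals, $\mathcal Y=[-1,1]$, and $\cE(z,y)=|z_1-y|$.
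\begin{enumerate}[(a)]
\item For every $\sigma\in\{-1,1\}^{2N}$ there is $\Theta_\sigma\in\cH_q$ with $\Theta_\sigma(G_j)=(\sigma_j\gamma,0,\dots,0)$ for all $j$.
\item If all labels equal $1$, then $\Gap_N(\cH_q)\ge\gamma$ for every sample.
\item For every learning algorithm that uses $N$ samples, there is $\sigma$ such that, with labels $\sigma_j\gamma$, the expected statistical risk of its output is at least $\gamma/2$. The network $\Theta_\sigma$ has zero risk on this distribution.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{ap:lower}. It uses only message functions of the form $\Phi(a,b)=\xi(b)$.

\begin{remark}\label{rem:width}
For $q=\infty$, the networks $\Theta_\sigma$ have the form used in \cite{Levie}, with $K=1$, the constant receiver function $(1,\dots,1)$, and all Lipschitz constants and biases at most $1$. For $T\ge2$, the rate $\varepsilon_\infty(N)$ is much slower than $(\log\log N)^{-1/2}$. Hence, when \cite[Theorem 4.2]{Levie} is applied to MPNNs with vector-valued hidden features, its constant has to grow with the hidden dimensions.
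\end{remark}

\subsection{Bounded width and sparse graphs}

The regularity lemma has two more consequences, both proved in Appendix \ref{ap:gen}.

\begin{corollary}\label{cor:width}
Let $D\ge d$, and let $\cH\subset\cH_q$ consist of the networks with hidden dimensions at most $D$. For every $N\ge2$, with probability at least $1-p$,
\[
\Gap_N(\cH)\le CN^{-1/(16D)}+C\sqrt{\log(2/p)/N},
\]
where $C$ does not depend on $D$.
\end{corollary}

We did not optimize this exponent. For fixed $D$, a polynomial rate can also be derived from the classical entropy bounds for Lipschitz functions \cite{KT}.

Normalized sums are nearly zero on sparse graphs. To treat such graphs, define a \emph{generalized input} to be a probability space $\Omega$ of nodes, a measurable signal $f:\Omega\to Q$, and a measurable family $(\alpha_x)_{x\in\Omega}$ of measures on $\Omega$ of mass at most $1$. An MPNN acts on it with $d\alpha_x(y)$ in place of $W(x,y)\,dy$. This includes mean aggregation on arbitrary graphs. After multiplying $L$ and $B$ by $\Delta$, it includes sum aggregation on graphs of degree at most $\Delta$, and the bounded fiber operators of norm at most $\Delta$ from \cite{AGL}.

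\begin{theorem}\label{thm:sparse}
For every data distribution on generalized inputs and every $N\ge2$, with probability at least $1-p$,
\[
\Gap_N(\cH_2)\le\frac{C_0L^3(48L^4)^T(rd+B)}{\sqrt{\log N}}+CN^{-1/5}+C\sqrt{\frac{\log(2/p)}N}.
\]
\end{theorem}

By Theorem \ref{thm:lower}, the exponent $1/2$ of $\log N$ cannot be increased.

\section{Discussion}

We determined, up to constant factors, the generalization error that follows from the Lipschitz continuity and boundedness of the layers of an MPNN. In Euclidean norm the sample complexity is singly exponential at every fixed depth. In maximum norm it is a tower of $T+1$ exponentials. Any faster rate must therefore use further information, such as the hidden dimensions, the norms of the weight matrices, or the data distribution.

The rates are still too slow to give useful numerical bounds. Moreover, the threshold $N_0$ in Theorem \ref{thm:main} is of tower type in $T$, since $\log^{(T+1)}N$ has to be large. Theorem \ref{thm:sparse} has no such threshold. We leave open the optimal dependence of the constants on $T$, and the lower-order factors for generalized inputs.

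\appendix

\section{Regularity lemma for MPNNs}\label{ap:reg}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
For each $\Theta\in\cH$ and $0\le t\le T+1$, choose an $\epsilon$-net $\bar u^t_1,\dots,\bar u^t_M$ of $U_t$, allowing repetitions. Use the same net of $U_0=Q$ for all networks. Put $z^0_i=\bar u^0_i$ and $z^t_i=\eta^t(\bar u^t_i)$ for $t\in[T]$.

For $t\in[T+1]$ and $l,l'\in[M]$, choose a linear functional of norm one that takes the value $|\bar u^t_l-\bar u^t_{l'}|$ at $\bar u^t_l-\bar u^t_{l'}$. These functionals form a linear map $\Lambda_t$ into $\RR^{M^2}$ with
\begin{equation}\label{eq:Lambda}
\|\Lambda_tv\|_\infty\le|v|\quad\text{for all }v,\qquad
\|\Lambda_t\bar u^t_l-\Lambda_t\bar u^t_{l'}\|_\infty=|\bar u^t_l-\bar u^t_{l'}| .
\end{equation}
The \emph{signature} of $\Theta$ is the list of the coordinates of
\[
\Lambda_t\bar u^t_i,\quad \Lambda_t(z^{t-1}_i,0),\quad \Lambda_t\big(0,\Phi^t(z^{t-1}_i,z^{t-1}_j)\big),\quad
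\Lambda_{T+1}\bar u^{T+1}_i,\quad\Lambda_{T+1}z^T_i,\quad\psi(\bar u^{T+1}_i),
\]
for $t\in[T]$ and $i,j\in[M]$. Its length is the same for all networks and is at most $CM^4$. Its entries are bounded by $R=r\sqrt d+2B$. Divide $[-R,R]$ into at most $2+C/\epsilon$ intervals of length at most $\epsilon/d'$. Put two networks in the same part if corresponding entries of their signatures always lie in the same interval. This gives the required number of parts.

Let $\Theta,\Theta'$ be in the same part, mark the objects of $\Theta'$ by primes, and fix an input $(W,f)$. Put $\delta_t=(12L^2)^t\epsilon$. We claim that for $0\le t\le T$ there is a measurable coloring $\chi_t:[0,1]\to[M]$, shared by the two networks, such that for all $x$,
\begin{equation}\label{eq:color}
|h_t(x)-z^t_{\chi_t(x)}|\le\delta_t,\qquad |h'_t(x)-z'^{\,t}_{\chi_t(x)}|\le\delta_t .
\end{equation}
For $t=0$, take the first net point within $\epsilon$ of $f(x)$.

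Assume \eqref{eq:color} for $t-1$. Fix $x$, drop the layer indices, and put
\[
i=\chi_{t-1}(x),\qquad\alpha_j=\int_{\chi_{t-1}^{-1}(j)}W(x,y)\,dy,\qquad
v=(z_i,0)+\sum_j\alpha_j\big(0,\Phi(z_i,z_j)\big).
\]
Define $v'$ from $\Theta'$ with the same $i$ and $\alpha_j$. Write $u=u_t(x)$ and $u'=u'_t(x)$. By the induction hypothesis, $|u-v|$ and $|u'-v'|$ are at most $(1+2L)\delta_{t-1}\le3L\delta_{t-1}$. Since $\sum_j\alpha_j\le1$, the signatures give $\|\Lambda v-\Lambda'v'\|_\infty\le2\epsilon$. Hence
\[
\|\Lambda u-\Lambda'u'\|_\infty\le2\epsilon+6L\delta_{t-1}.
\]
Let $l$ be the first index with $|u-\bar u_l|\le\epsilon$, and choose $l'$ with $|u'-\bar u'_{l'}|\le\epsilon$. By \eqref{eq:Lambda},
\[
|\bar u'_l-\bar u'_{l'}|\le\|\Lambda'\bar u'_l-\Lambda\bar u_l\|_\infty+|\bar u_l-u|+\|\Lambda u-\Lambda'u'\|_\infty+|u'-\bar u'_{l'}|\le5\epsilon+6L\delta_{t-1}.
\]
So $|u-\bar u_l|$ and $|u'-\bar u'_l|$ are both at most $6\epsilon+6L\delta_{t-1}\le12L\delta_{t-1}$. Applying the update functions gives \eqref{eq:color} with $\chi_t(x)=l$.

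For pooling, repeat the argument with $v=\sum_j\mu(\chi_T^{-1}(j))z^T_j$. It gives an index $l$ such that $|u_{T+1}-\bar u_l|$ and $|u'_{T+1}-\bar u'_l|$ are at most $12L\delta_T$. The signatures give $|\psi(\bar u_l)-\psi'(\bar u'_l)|\le\epsilon$. Therefore $|\Theta(W,f)-\Theta'(W,f)|\le2\delta_{T+1}+\epsilon\le3\delta_{T+1}$.
\end{proof}

\begin{remark}\label{rem:general}
The proof uses only that aggregation and pooling integrate against measures of mass at most $1$ that do not depend on the network. It therefore applies to generalized inputs, when the feature sets are taken over all such inputs.
\end{remark}

\section{Covering numbers of the feature sets}\label{ap:res}

Here we prove Theorem \ref{thm:res}. A grid gives a $CM^{-1/d}$-net of $U_0$ with at most $M$ points, so we fix a network and consider $U_1,\dots,U_{T+1}$.

\subsection{Chains and rounding}

Rounding the coefficients of a convex combination one at a time would lose a logarithmic factor. We round their partial sums instead, as in the classical entropy bounds for monotone functions.

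\begin{definition}
An \emph{$(n,\delta)$-chain} for a set $S$ is a sequence of vectors $\bar v_1,\dots,\bar v_n$ such that every point of $S$ is within $\delta$ of some $\bar v_k$, and $\sum_{k=1}^n|\bar v_k-\bar v_{k+1}|\le n\delta$, where $\bar v_{n+1}=0$.
\end{definition}

\begin{lemma}\label{lem:chain}
Let $S$ lie in the ball of radius $B$ about $0$, and let $n\in\NN$.
\begin{enumerate}[(a)]
\item If $S$ is an $L$-Lipschitz image of $Q$, then $S$ has an $(n,Cn^{-1/d})$-chain.
\item If $S$ has a $\delta$-net of at most $\sqrt n$ points, then $S$ has an $(n,\delta+2B/\sqrt n)$-chain.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $j=\lfloor n^{1/d}\rfloor$ and split $Q$ into $j^d$ equal cubes. Order them so that consecutive cubes share a face, list the images of their centers, and pad the list with zeros. Every point of $S$ is within $Lr\sqrt d/j$ of the list, and the increments sum to at most $2nrL/j+B\le Cn^{1-1/d}$. For (b), list the net and pad with zeros. The increments sum to at most $2B\sqrt n$.
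\end{proof}

\begin{lemma}[Rounding along a chain]\label{lem:round}
Let $S$ have an $(n,\delta)$-chain. There is a set $F$ of at most $4^n$ points with the following properties.
\begin{enumerate}[(a)]
\item The integral of any measurable $S$-valued function against a measure of mass at most $1$ is within $2\delta$ of $F$.
\item Let $q=2$, let $v_1,\dots,v_J\in S$, and let $\beta_j\ge0$ satisfy $\sum_j\beta_j\le2$. Then
\[
\Big\{\sum_j\alpha_jv_j\ :\ 0\le\alpha_j\le\beta_j,\ \sum_j\alpha_j\le1\Big\}\subset F+K
\]
for a compact set $K$ with $w(K)\le2\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda_k\ge0$ with $\sum_{k\le n}\lambda_k\le1$, and put $\Gamma_k=\lambda_1+\dots+\lambda_k$. Summation by parts gives
\[
\sum_k\lambda_k\bar v_k=\sum_k\Gamma_k(\bar v_k-\bar v_{k+1}).
\]
Round each $\Gamma_k$ down to a multiple of $1/n$. The rounded sequence is nondecreasing, so there are at most $\binom{2n}n\le4^n$ possibilities for it. Let $F$ be the set of the resulting sums. Then
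\[
\sum_k\lambda_k\bar v_k\in F+Y,\qquad Y=\sum_k[0,1/n](\bar v_k-\bar v_{k+1}).
\]
The set $Y$ lies in the ball of radius $\delta$. For $q=2$, (G1) gives $w(Y)\le\delta/2$.

For (a), replace each value of the function by the first chain point within $\delta$ of it. This moves the integral by at most $\delta$, to a point of $F+Y$. For (b), choose $k(j)$ with $|v_j-\bar v_{k(j)}|\le\delta$, and put $K=Y+\sum_j[0,\beta_j](v_j-\bar v_{k(j)})$. By (G1), $w(K)\le\delta/2+\delta$.
\end{proof}

\subsection{The maximum norm}

\begin{proof}[Proof of Theorem \ref{thm:res} for $q=\infty$]
We show by induction on $t\in[T+1]$ that, for all large real $M$, the set $U_t$ has a $C\delta$-net of at most $M$ points, where $\delta=(\log^{(t)}M)^{-1/d}$. This suffices, since $\delta\le\varepsilon_\infty(M)$. Put $n=\lfloor\frac15\log M\rfloor$.

If $t=1$, then $A_0=Q$ has a $C\delta$-net of at most $n$ points. By Lemma \ref{lem:chain}(a), each set $\Phi^1(a,A_0)$ has an $(n,C\delta)$-chain.

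If $t\ge2$, apply the induction hypothesis with $\sqrt n$ points. Since $\log^{(t-1)}\sqrt n\asymp\log^{(t)}M$, the set $A_{t-1}=\eta^{t-1}(U_{t-1})$ has a $C\delta$-net of at most $\sqrt n$ points. Also $2B/\sqrt n\le C\delta$. Lemma \ref{lem:chain}(b) gives an $(n,C\delta)$-chain for each $\Phi^t(a,A_{t-1})$ when $t\le T$, and for $A_T$ when $t=T+1$.

Let $t\le T$. Replacing $h_{t-1}(x)$ by a nearby net point $z$ moves $u_t(x)$ by at most $C\delta$, to
\[
\Big(z,\int W(x,y)\Phi^t(z,h_{t-1}(y))\,dy\Big).
\]
By Lemma \ref{lem:round}(a), $U_t$ is thus covered by $n4^n\le M$ balls of radius $C\delta$. For $t=T+1$, the same lemma gives $4^n$ such balls directly. Choosing one point of $U_t$ in each ball that meets it gives the net.
\end{proof}

\subsection{Unions of sets of small Gaussian width}

For the rest of this appendix, $q=2$.

\begin{definition}
A set is \emph{$(m,\rho)$-small} if it is contained in a union of at most $m$ compact sets, each of Gaussian width at most $\rho$.
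\end{definition}

By (G2), an $L$-Lipschitz image of an $(m,\rho)$-small set is $(m,L\rho)$-small.

\begin{lemma}\label{lem:small}
Let $A$ be nonempty and $(m,\rho)$-small, with $m\ge2$. There is a Borel map $\pi:A\to A$ with at most $m^2$ values such that:
\begin{enumerate}[(a)]
\item $|a-\pi a|\le C_0\rho/\sqrt{\log m}$ for all $a\in A$;
\item for every $L$-Lipschitz map $\Phi$, the set $E_\Phi=\{\Phi(a,b)-\Phi(\pi a,\pi b):a,b\in A\}$ contains $0$ and satisfies $w(E_\Phi)\le C_0L\rho$.
\end{enumerate}
In particular, $E=\{a-\pi a:a\in A\}$ satisfies $w(E)\le C\rho$.
\end{lemma}

\begin{proof}
Apply (G3) to each of the covering sets, intersect the resulting pieces with $A$, and make them disjoint. This partitions $A$ into at most $m^2$ relatively Borel cells, of Gaussian width at most $\rho$ and diameter at most $C_0\rho/\sqrt{\log m}$. Let $\pi$ send each cell to one of its points. Then (a) holds and $0\in E_\Phi$.

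The set $E_\Phi$ is a union of at most $m^4$ sets, one for each pair of cells. By (G1) and (G2), each has Gaussian width at most $2L\rho$. By (a), each lies in the ball of radius $C_0L\rho/\sqrt{\log m}$ about $0$. Now apply (G4). The last assertion is the case $\Phi(a,b)=a$.
\end{proof}

\subsection{The Euclidean norm}

For $t\in[T]$ and large $m$, put
\[
\rho_t(m)=\big(\log^{(t)}m\big)^{-1/d}\prod_{j=2}^t\big(\log^{(j)}m\big)^{-1/2}.
\]
These functions decrease in $m$, and $\varepsilon_2(M)=\rho_T(\log M)/\sqrt{\log M}$. For large $m$, the definition gives
\begin{equation}\label{eq:rho}
\rho_t(m^{1/5})\le C\rho_t(m),\qquad
\rho_1(m)\le\dots\le\rho_T(m),\qquad
\rho_t(m)=\frac{\rho_{t-1}(\log m)}{\sqrt{\log\log m}}\quad(t\ge2).
\end{equation}

The next lemma is where the bound $W\le1$ is used. Once the histogram of the features of a graph is known, the aggregated messages are confined to a sum of segments, which is much smaller than a convex hull.

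\begin{lemma}\label{lem:classes}
For $t\in[T]$ and large real $m$, there is a partition of $\WLr$ into at most $e^m$ classes such that $U_t(\cX)$ is $(m,C\rho_t(m))$-small for every class $\cX$.
\end{lemma}

\begin{proof}
We use induction on $t$. Put $k=m^{1/3}$, $n=\lfloor\frac15\log m\rfloor$ and $\rho=\rho_t(m)$. Note that $4^n\le k$.

\emph{Step 1: two scales.} We find a partition into at most $e^{2k}$ classes such that, for each class $\cX$, the set $A=A_{t-1}(\cX)$ satisfies:
\begin{enumerate}[(i)]
\item $A$ is $(k,C\rho)$-small;
\item for every $a$, the set $\Phi^t(a,A)$ has an $(n,C\rho)$-chain.
\end{enumerate}
For $t=1$, one class suffices. Splitting $Q$ into subcubes shows that it is $(k,Ck^{-1/d})$-small, which gives (i). Lemma \ref{lem:chain}(a) gives (ii).

For $t\ge2$, apply the induction hypothesis twice, with the parameters $k$ and $n^{1/4}$, and take the common refinement of the two partitions. It has at most $e^{k+n^{1/4}}\le e^{2k}$ classes. By the first partition, $A=\eta^{t-1}(U_{t-1}(\cX))$ is $(k,C\rho_{t-1}(k))$-small, and (i) follows from \eqref{eq:rho}. By the second partition and Lemma \ref{lem:small}(a), $A$ has a net of at most $\sqrt n$ points with radius
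\[
\frac{C\rho_{t-1}(n^{1/4})}{\sqrt{\log n}}\le\frac{C\rho_{t-1}(\log m)}{\sqrt{\log\log m}}=C\rho .
\]
Here we used $n^{1/4}\ge(\log m)^{1/5}$ and \eqref{eq:rho}. Since $\rho\ge\rho_2(m)\ge(\log\log m)^{-3/2}$, we have $2B/\sqrt n\le C\rho$. Lemma \ref{lem:chain}(b) now gives (ii).

\emph{Step 2: histograms.} Fix a class $\cX$ from Step 1. Apply Lemma \ref{lem:small} to (i), and let $z_1,\dots,z_J$ be the values of $\pi$, where $J\le k^2$. For an input in $\cX$, put
\[
P_j=\{y:\pi h_{t-1}(y)=z_j\},\qquad\beta_j=\lceil J\mu(P_j)\rceil/J .
\]
The nonnegative integers $J\beta_j$ sum to at most $2J$. So the vector $\beta$ takes at most $\binom{3J}J\le8^J$ values. Split $\cX$ according to $\beta$. The total number of classes is now at most $e^{2k}8^{k^2}\le e^m$.

\emph{Step 3: aggregation.} Fix one of the new classes $\cX'\subset\cX$, with its vector $\beta$. For $i\in[J]$, put
\[
Z_i=\Big\{\sum_j\alpha_j\Phi^t(z_i,z_j)\ :\ 0\le\alpha_j\le\beta_j,\ \sum_j\alpha_j\le1\Big\}.
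\]
By (ii) and Lemma \ref{lem:round}(b), $Z_i$ is $(4^n,C\rho)$-small. Take an input in $\cX'$ and $x\in P_i$, and write $h=h_{t-1}$. Since $0\le W\le1$, the numbers $\alpha_j=\int_{P_j}W(x,y)\,dy$ satisfy the constraints in the definition of $Z_i$. Moreover,
\[
\Agg_t(x)=\sum_j\alpha_j\Phi^t(z_i,z_j)+\int W(x,y)\Big(\Phi^t\big(h(x),h(y)\big)-\Phi^t\big(\pi h(x),\pi h(y)\big)\Big)dy .
\]
The last integral lies in $\conv E_{\Phi^t}$, because $0\in E_{\Phi^t}$. Therefore
\[
U_t(\cX')\subset\bigcup_{i=1}^J\Big(\big(\{z_i\}\times Z_i\big)+\big(\conv E\times\conv E_{\Phi^t}\big)\Big).
\]
By (G1) and Lemma \ref{lem:small}, the right side is $(J4^n,C\rho)$-small. Finally, $J4^n\le k^3=m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:res} for $q=2$]
Put $m=(\log M)^{1/4}$ and $\rho=\rho_T(m)$. By Lemma \ref{lem:classes} and \eqref{eq:rho}, each $U_t$ with $t\in[T]$ is $(me^m,C\rho)$-small.

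To treat pooling, fix a class $\cX$ of Lemma \ref{lem:classes} for $t=T$. The set $A_T(\cX)$ is $(m,C\rho)$-small. Let $\pi$ and $E$ be given by Lemma \ref{lem:small}, and let $z_1,\dots,z_J$ be the values of $\pi$, where $J\le m^2$. For every input in $\cX$,
\[
u_{T+1}\in\sum_j\lambda_jz_j+\conv E,\qquad\lambda_j=\mu\{x:\pi h_T(x)=z_j\}.
\]
Round each $\lambda_j$ down to a multiple of $m^{-3}$. There are at most $(m^3+1)^{m^2}\le e^{m^3}$ outcomes. The rounding error lies in $\sum_j[0,m^{-3}]z_j$, whose Gaussian width is at most $B/m\le C\rho$. Taking the union over the classes shows that $U_{T+1}$ is $(e^{m+m^3},C\rho)$-small.

For large $M$ we have $me^m\le e^{m+m^3}\le e^{m^4/2}=\sqrt M$. So all of $U_1,\dots,U_{T+1}$ are $(\sqrt M,C\rho)$-small. By Lemma \ref{lem:small}(a) and \eqref{eq:rho}, each has a net of at most $M$ points with radius
\[
\frac{C\rho_T(m)}{\sqrt{\log M}}\le\frac{C\rho_T(\log M)}{\sqrt{\log M}}=C\varepsilon_2(M).\qedhere
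\]
\end{proof}

\section{Generalization bounds for MPNNs}\label{ap:gen}

All three upper bounds follow from one lemma.

\begin{lemma}\label{lem:gap}
Let $N\ge2$ and $M=\lceil N^{1/8}\rceil$, and let $\cH\subset\cH_q$ have resolution $(M,\epsilon)$. Then, with probability at least $1-p$,
\[
\Gap_N(\cH)\le6L(12L^2)^{T+1}\epsilon+CN^{-1/5}+C\sqrt{\log(2/p)/N}.
\]
\end{lemma}

\begin{proof}
We may assume $\epsilon\ge1/N$, since increasing $\epsilon$ to $1/N$ only changes the constant of the middle term. Choose one network from each part in Theorem \ref{thm:reg}. Their number $\kappa$ satisfies $\log\kappa\le C\sqrt N\log N$. All losses are bounded in absolute value by $b=B+LB$. By Hoeffding's inequality and a union bound, with probability at least $1-p$, the two risks of every chosen network differ by at most
\[
b\sqrt{2\log(2\kappa/p)/N}\le CN^{-1/5}+C\sqrt{\log(2/p)/N}.
\]
Replacing a network by the one chosen from its part changes each risk by at most $3L(12L^2)^{T+1}\epsilon$.
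\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:res}, Lemma \ref{lem:gap} applies with $\epsilon=C\varepsilon_q(M)$. For large $N$ we have $\varepsilon_q(M)\le C\varepsilon_q(N)$ and $N^{-1/5}\le\varepsilon_q(N)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:width}]
Each feature set lies in a ball of radius $R=r\sqrt d+2B$ in dimension at most $2D$. Put $\epsilon=4RN^{-1/(16D)}$. If $\epsilon\ge2R$, any one point is an $\epsilon$-net. Otherwise, comparing volumes gives an $\epsilon$-net of at most $(1+2R/\epsilon)^{2D}\le(4R/\epsilon)^{2D}=N^{1/8}$ points. Apply Lemma \ref{lem:gap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Take the feature sets over all generalized inputs, and put $S=\Phi^t(A_{t-1}\times A_{t-1})$. Then $U_t\subset A_{t-1}\times\conv(S\cup\{0\})$. For any $v\in S$ we have $S\cup\{0\}\subset S+[0,1](-v)$. So (G1) and (G2) give
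\[
w(U_t)\le(1+2L)w(A_{t-1})+B,\qquad w(A_t)\le Lw(U_t),\qquad w(U_{T+1})\le w(A_T).
\]
Since $w(Q)\le rd$, all feature sets have Gaussian width at most $\omega=(4L^2)^T(rd+B)$. By (G3), $\cH_2$ has resolution $(M,C_0\omega/\sqrt{\log M})$ for every $M\ge2$. By Remark \ref{rem:general}, Lemma \ref{lem:gap} applies, and it gives the stated bound.
\end{proof}

\section{Lower bounds}\label{ap:lower}

Here we prove Theorem \ref{thm:lower}. We use the convention $1/\infty=0$.

\subsection{Codes and interpolation}

The first lemma is a form of the Gilbert--Varshamov bound.

\begin{lemma}\label{lem:code}
Let $s\ge1$ and $b\ge16$ be integers. There are a family $\mathcal S$ of at least $b^{s/4}$ subsets of $[sb]$, each of size $s$, and vectors $v_1,\dots,v_{sb}$ of norm at most $1$, such that for distinct $S,S'\in\mathcal S$,
\[
\#(S\setminus S')\ge\frac s2,\qquad\Big|\frac1s\sum_{i\in S}v_i-\frac1s\sum_{i\in S'}v_i\Big|\ge\frac12s^{-1/q}.
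\]
\end{lemma}

\begin{proof}
At most $2^sb^{s/2}\le b^{3s/4}$ words in $[b]^s$ differ from a given word in at most $s/2$ positions. A greedy choice therefore gives at least $b^{s/4}$ words that pairwise differ in more than $s/2$ positions. Identify each word with its graph, a subset of $[s]\times[b]\cong[sb]$. For $q=2$, let the $v_i$ be orthonormal. For $q=\infty$, let $v_i\in\RR^{\mathcal S}$ have coordinate $1$ at the sets that contain $i$ and $0$ elsewhere. The two averages then differ by at least $1/2$ in coordinate $S$.
\end{proof}

\begin{lemma}\label{lem:bump}
Let $\tau_1,\dots,\tau_k$ have pairwise distances at least $\delta$, and let $|v_i|\le1$. The map
\[
\varphi(u)=\sum_i\max\{\delta/2-|u-\tau_i|,\,0\}\,v_i
\]
is $1$-Lipschitz and bounded by $\delta/2$. It satisfies $\varphi(\tau_i)=\delta v_i/2$, and it vanishes at points that are at distance at least $\delta/2$ from every $\tau_i$.
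\end{lemma}

\begin{proof}
The open balls of radius $\delta/2$ about the $\tau_i$ are disjoint. If $u$ and $u'$ lie in the balls about $\tau_i\ne\tau_j$, then $|\varphi(u)-\varphi(u')|\le\delta-|u-\tau_i|-|u'-\tau_j|\le|u-u'|$. Otherwise at most one summand contributes to $\varphi(u)-\varphi(u')$, and it is $1$-Lipschitz. The other claims are immediate.
\end{proof}

\subsection{The graphs}\label{ap:graphs}

Put $k_{T+1}=2N$. Let $s_T$ be the least integer $s\ge16$ with $s^{s/4}\ge2N$, and put $k_T=s_T^2$. For $t=T-1,\dots,0$, put $s_t=\lceil\log_2k_{t+1}\rceil$ and $k_t=16s_t$. For large $N$ we have $s_T\log s_T\asymp\log N$ and $s_{T-1}\asymp\log s_T$. Hence
\begin{equation}\label{eq:sizes}
s_Ts_{T-1}\asymp\log N,\qquad s_t\asymp\log^{(T+1-t)}N\quad(0\le t\le T-1).
\end{equation}
Apply Lemma \ref{lem:code} with $s=s_t$, taking $b=16$ for $t<T$ and $b=s_T$ for $t=T$. For each $0\le t\le T$, this gives sets $S^t_l\subset[k_t]$ indexed by $l\in[k_{t+1}]$, and vectors $v^t_i$ indexed by $i\in[k_t]$. Write
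\[
\bar v^{\,t}_l=\frac1{s_t}\sum_{i\in S^t_l}v^t_i .
\]
Choose grid points $a_1,\dots,a_{k_0},b_1,\dots,b_T$ in $[0,\frac1{2d}]^d\subset Q$ with pairwise distances at least $\delta_0=ck_0^{-1/d}$. Take $c$ small enough that $\delta_0\le1/T$.

For $j\in[2N]$, the node set of $G_j$ is the union of disjoint sets $V_0,\dots,V_T$ of equal size, divisible by $k_0,\dots,k_{T-1}$ and $s_T$. Every node has a \emph{type}.
\begin{itemize}
\item For $t<T$, the nodes of $V_t$ are divided equally among the types in $[k_t]$. The nodes of $V_T$ are divided equally among the types in $S^T_j$.
\item For $t<T$, a node of type $l$ in $V_{t+1}$ is adjacent to a node of type $i$ in $V_t$ exactly when $i\in S^t_l$. There are no other edges.
\item The signal is $a_i$ on the nodes of type $i$ in $V_0$, and $b_t$ on $V_t$ for $t\ge1$.
\end{itemize}

\subsection{The networks}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
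(a) For $0\le t\le T$, put
\[
\delta_{t+1}=\frac{\delta_t\,s_t^{-1/q}}{64(T+1)}.
\]
Define the points
\[
\tau^0_i=a_i,\qquad\tau^{t+1}_l=\Big(b_{t+1},\ \frac{\delta_t}{32(T+1)}\bar v^{\,t}_l\Big)\quad(0\le t<T).
\]
By Lemma \ref{lem:code}, $\tau^t_1,\dots,\tau^t_{k_t}$ have pairwise distances at least $\delta_t$. Let $\varphi_t$ be the map of Lemma \ref{lem:bump} for these points, the distance $\delta_t$, and the vectors $v^t_i$.

Let $\eta^1,\dots,\eta^{T-1}$ be the retractions onto the unit ball. All messages defined below have norm at most $\delta_0/2\le1/(2T)$, and the signals have norm at most $1/2$. So on each $G_j$ the retractions act as the identity, and $u_t=(f,\Agg_1,\dots,\Agg_t)$ for $t\in[T]$. Let $\Pi_t$ be the coordinate projection onto $(f,\Agg_t)$, and let $\Pi_0$ be the identity, with $u_0=f$. Define
\[
\Phi^{t+1}(a,b)=\varphi_t(\Pi_tb)\quad(0\le t<T),\qquad\eta^T=\varphi_T\circ\Pi_T .
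\]
We claim that on every $G_j$, for $0\le t\le T$,
\begin{equation}\label{eq:tags}
\varphi_t(\Pi_tu_t(x))=
\begin{cases}\delta_tv^t_i/2&\text{if $x\in V_t$ has type $i$,}\\0&\text{if $x\notin V_t$.}\end{cases}
\end{equation}
If $x\notin V_t$, its signal alone places $\Pi_tu_t(x)$ at distance at least $\delta_0\ge\delta_t$ from every $\tau^t_i$. This proves the second case. For the first case, we show by induction that $\Pi_tu_t(x)=\tau^t_i$. This is clear for $t=0$. Suppose that \eqref{eq:tags} holds for some $t<T$, and let $x\in V_{t+1}$ have type $l$. Only the nodes of $V_t$ send nonzero messages, and each of their types makes up a fraction $1/(16s_t(T+1))$ of all nodes. Hence
\[
\Agg_{t+1}(x)=\frac1{16s_t(T+1)}\sum_{i\in S^t_l}\frac{\delta_t}2v^t_i=\frac{\delta_t}{32(T+1)}\bar v^{\,t}_l ,
\]
which proves the claim.

By \eqref{eq:tags} with $t=T$, the pooled vector of $G_j$ is $\frac{\delta_T}{2(T+1)}\bar v^{\,T}_j$. These $2N$ vectors have pairwise distances at least $\delta_{T+1}$. Let $\psi$ be the map of Lemma \ref{lem:bump} for these points and the vectors $(\sigma_j,0,\dots,0)$. All maps of the resulting network $\Theta_\sigma$ are $1$-Lipschitz and bounded by $1$, and (a) holds with $\gamma=\delta_{T+1}/2\le1$. By \eqref{eq:sizes},
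\[
k_0\asymp\log^{(T+1)}N,\qquad s_0s_1\cdots s_T\asymp\log N\prod_{j=3}^{T+1}\log^{(j)}N .
\]
Therefore $\gamma\asymp k_0^{-1/d}(s_0\cdots s_T)^{-1/q}\asymp\varepsilon_q(N)$.

(b) Given the sample, put $\sigma_j=1$ if $G_j$ was sampled and $\sigma_j=-1$ otherwise. The empirical risk of $\Theta_\sigma$ is $1-\gamma$. At least half of the graphs were not sampled and have loss $1+\gamma$, so the statistical risk is at least $1$.

(c) Choose $\sigma$ uniformly at random. A fresh input is outside the sample with probability at least $1/2$. In that case its label is uniform on $\{-\gamma,\gamma\}$ and independent of the prediction, so the conditional expected loss is at least $\gamma$. The expected risk, averaged over $\sigma$, is thus at least $\gamma/2$. Hence the same holds for some $\sigma$.
\end{proof}

\subsection{Comparison with the DIDM distance}

We recall the distance of \cite{RJL}. For nodes $x,x'$ of two graphon-signals, put $D_0(x,x')=\|f(x)-f'(x')\|_2$ and
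\[
D_t(x,x')=D_{t-1}(x,x')+\mathrm{OT}_{D_{t-1}}\big(W(x,y)\,dy,\ W'(x',y)\,dy\big).
\]
Here $\mathrm{OT}_D$ is the least $D$-cost of transporting the lighter measure onto a part of the heavier one, plus the difference of their masses. The DIDM distance of order $T$ is $\mathrm{OT}_{D_T}$ between the two uniform node measures.

\begin{lemma}\label{lem:didm}
The graph-signals $G_1,\dots,G_{2N}$ have pairwise DIDM distances of order $T$ at least $c\varepsilon_\infty(N)$. Consequently, the covering number $\kappa$ of $\WLr$ in this distance satisfies $\inf_{\epsilon>0}\big(\epsilon+\sqrt{\kappa(\epsilon)/N}\big)\ge c\varepsilon_\infty(N)$.
\end{lemma}

\begin{proof}
Put $\theta=1/(32(T+1))$. Let $x$ be a node of type $i$ in $V_t$ in one of the graphs. Let $x'$ be a node of any of the graphs that is not a node of type $i$ in $V_t$. We show by induction that $D_t(x,x')\ge\theta^t\delta_0$.

If $t=0$ or $x'\notin V_t$, the signals differ by at least $\delta_0$. Otherwise, by Lemma \ref{lem:code}, each of the two neighborhood measures gives mass at least $\theta$ to types in $V_{t-1}$ to which the other gives no mass. By the induction hypothesis, transporting either measure into the other costs at least $\theta\cdot\theta^{t-1}\delta_0$.

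The same argument, applied to the uniform node measures and the types in $V_T$, shows that distinct $G_j$ are at distance at least $\theta^{T+1}\delta_0\asymp\varepsilon_\infty(N)$. For $\epsilon$ below half of this distance, $\kappa(\epsilon)\ge2N$.
\end{proof}

\section{Notations}

\begin{tabular}{ll}
$Q$, $\WLr$ & the cube $[-r,r]^d$, and the graphon-signals with signal values in it\\
$\Phi^t,\eta^t,\psi$ & message, update and readout functions\\
$u_t$, $h_t$, $u_{T+1}$ & features before and after the $t$-th update, and the pooled vector\\
$U_t$, $A_t$ & the sets of all values of $u_t$ and of $h_t$\\
$\cH_q$ & bounded $\ell_q$-Lipschitz MPNNs of depth $T$ and any hidden dimensions\\
$w(A)$ & Gaussian width\\
$\varepsilon_2,\varepsilon_\infty$ & the rates \eqref{eq:rates}\\
$\Gap_N(\cH)$ & generalization error of $\cH$ with $N$ samples
\end{tabular}

\end{document}
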